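# Multilayer perceptrons: Regularity of the activation function and necessary number of hidden units

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A multilayer perceptron (MLP) with a smooth activation function needs at least about $2\sqrt D$ hidden units to match all $D$ coefficients of a Taylor polynomial. This paper asks how much smoothness that bound requires. For Lipschitz activation functions it survives up to a constant factor. If the derivative is only in $L^p$, $1<p<\infty$, then each hidden layer can multiply the effective number of parameters by $p/(p-1)$. With $h$ hidden layers the optimal number of hidden units is $\sqrt{(1-1/p)^hD}$, up to a factor polynomial in $h$. Without a restriction on the layers it is $\Theta(\log D)$. The upper bounds are attained by one strictly increasing activation function which equals the logistic function outside an arbitrarily short interval.**

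*Index Terms*—**multilayer perceptron, approximation order, number of hidden layers, space filling curves**

## I. Introduction

An MLP with $n_0$ inputs achieves approximation order $N$ if its parameters can be adjusted to produce any prescribed Taylor polynomial of degree $N$ at the origin. Such a polynomial has
$$D=\binom{N+n_0}{n_0}$$
coefficients. Trenn [1] proved that an MLP with a smooth activation function needs at least $D$ parameters for this task. For fixed $n_0$ this gives a lower bound of order $N^{n_0/2}$ for the number of hidden units, and a third hidden layer does not reduce the bound.

The proof rests on the fact that a continuously differentiable map cannot raise dimension. It is noted in [1] that continuous maps can, as Peano curves show. This suggests the question studied here:

*How regular must the activation function be for the parameter count to hold, and what replaces the count below that regularity?*

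The growth $N^{n_0/2}$ turns out to persist as long as the activation function has a locally bounded derivative. If the derivative is only in $L^p$, with $p$ finite but arbitrarily large, the optimal growth drops to $\log N$. The transition is governed by the number $h$ of hidden layers: in the formula of [1], $D$ has to be replaced by $(1-1/p)^hD$ (Theorems 12 and 13).

Square root bounds are also known for the interpolation of generic data [2], and depth is known to help for particular polynomials such as products [3]. With special activation functions, MLPs of *fixed* size are dense in the continuous functions [4], [5], and the smallest such size was recently found in [6]. Density does not provide an approximation order, however. Indeed, by Proposition 4 no locally Lipschitz activation function achieves all orders at a fixed size. The closest exact results are the superposition theorems of Kolmogorov [7] and Bari [8]. They settle the case $p=1$, but give no estimate for $p>1$. The representation of Schmidt-Hieber [9] controls the Hölder exponent of the outer function, but its inner function is discontinuous.

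Several known ideas enter the proofs. The lower bound is an entropy argument in the spirit of [10]. Shifted families of cubes and successive corrections on ever finer scales come from [7], and Lemma 9 is a quantitative form of the theorem in [8]. The square root saving goes back to [11]. Storing many numbers in the digits of one weight is used for networks in, e.g., [12], and storing many functions in one activation function is due to [4].

The results are structural. The activation function is constructed for the purpose, and the weights are exact real numbers.

Section II fixes the model and Section III gives the necessary condition. Section IV prepares the constructions, and Section V contains the main results. All proofs are in the Appendix.

The following notation is used. The input space is $K=[-1,1]^{n_0}$, where $n_0$ is fixed, and $N\ge1$. The maximum norm of vectors and of functions is $\|\cdot\|$, and $|V|$ is the Lebesgue measure of $V\subseteq\mathbb R$. The Lipschitz constant of $g$ is $\operatorname{Lip}g$, and $g$ is $\alpha$-Hölder if $|g(\mathbf x)-g(\mathbf y)|\le A\|\mathbf x-\mathbf y\|^\alpha$ for some $A$. A function of one variable is of class $W^{1,p}$ if, on compact intervals, it is absolutely continuous with derivative in $L^p$. For $p>1$ it is then locally $\beta$-Hölder with
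$$\beta=1-1/p .$$

## II. MLPs with non-smooth activation functions

MLPs are defined as in [1]. Each hidden unit applies the same activation function $\sigma$ to an affine function of the preceding layer. The output is a linear combination of the last hidden layer, and no connection skips a layer.

*Definition 1 (Achievable order):* An MLP with given layer sizes and activation function *achieves order $N$* if for every $f\in\mathcal C^N(K\to\mathbb R)$ there are parameters for which the MLP function is of class $\mathcal C^N$ near $0$ and has the same Taylor polynomial of degree $N$ as $f$.

The least number of hidden units of such an MLP with at most $h$ hidden layers, over all activation functions of class $W^{1,p}$, is denoted by $\nu_p(N,h)$. Furthermore, $\nu_p(N)=\min_h\nu_p(N,h)$.

For the constructions a more flexible model is convenient.

*Definition 2 ($p$-network):* A *$p$-network* is defined like an MLP, except that every hidden unit has its own activation function of class $W^{1,p}$.

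*Lemma 3 (One activation function suffices):* Let $1\le p<\infty$, let $\varepsilon>0$, let $J$ be an open interval, and let $\sigma_0(t)=1/(1+e^{-t})$. Let $g_1,g_2,\ldots$ be of class $W^{1,p}$ on compact intervals. Then there is a strictly increasing $\sigma$ of class $W^{1,p}$ with
$$\sigma=\sigma_0\text{ outside }J,\qquad\|\sigma'-\sigma_0'\|_{L^p}<\varepsilon,\tag{1}$$
such that each $g_j$ is an affine function of the outputs of two units $\sigma(wt+b)$. One unit suffices if $g_j$ is strictly increasing. For $p=\infty$ the same holds for finitely many $g_j$, without the norm estimate.

Consequently, a $p$-network whose units receive bounded inputs becomes an MLP with the same number of layers. Each unit is replaced by one or two units, and one constant unit is added to the last hidden layer.

## III. Number of necessary parameters

Without smoothness, the Taylor coefficients need not depend differentiably on the parameters. The function values, however, still depend on them in a Hölder continuous way.

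*Proposition 4 (Necessary condition):* Let $\sigma$ be locally $\beta$-Hölder, $0<\beta\le1$, and let $M\ge N$. Suppose that an MLP with $h$ hidden layers, $n$ hidden units and $P$ parameters achieves order $N$ by MLP functions which are of class $\mathcal C^M$ near $0$. Then
$$P\ge\beta^hD\Big(1-\frac{n_0N}{(n_0+1)M}\Big).$$
In particular, achieving order $N$ always requires
$$n\ge2\sqrt{\frac{\beta^hD}{n_0+1}}-n_0-3.\tag{2}$$

For $\beta=1$ and smooth MLP functions, letting $M\to\infty$ gives $P\ge D$. The count of [1] therefore extends to Lipschitz activation functions. For $\beta<1$ the condition weakens exponentially with $h$. The next section provides the means to show that this weakening is real.

## IV. Exact representations by deep networks

Let $1<p<\infty$. A Peano curve which fills a $D$-dimensional cube has Hölder exponent at most $1/D$, so very rough functions have to be built from mildly rough ones. This is done by moving the roughness into one increasing function.

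*Definition 5 (Amplifier):* Let $0<t\le1$. A *$t$-amplifier* is the inverse $\omega=F^{-1}$ of a function $F(z)=\int_0^z\rho$, where $\rho:\mathbb R\to[0,1]$ is measurable, $\rho=1$ outside a bounded set, and $\rho^{-t}$ is locally integrable.

*Lemma 6 (Factorization):* Every $t$-amplifier is a composition of at most $\log_{1/\beta}(p/t)+2$ strictly increasing functions of class $W^{1,p}$.

*Lemma 7 (Extraction of the roughness):* Let $G:[0,1]^m\to\mathbb R$ be $\alpha$-Hölder, $0<\alpha\le\frac12$, and let $r\ge2$ be an integer. Then
$$G=\sum_{i=1}^{r(m+1)}\omega\circ z_i,$$
where the $z_i$ are $\frac12$-Hölder and $\omega$ is a $t$-amplifier with $t=\alpha^{r/(r-1)}/(64m)$.

Two auxiliary lemmas show that each $z_i$ costs only a bounded number of units. They are variants of the theorems in [7] and [8] in which the regularity is controlled.

*Lemma 8 (Reduction to one variable):* Every $\frac12$-Hölder function on $[0,1]^m$ has the form
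$$\sum_{l=1}^{8^m}\pm\,\Phi\Big(\sum_{i=1}^m\psi_{li}(x_i)\Big),$$
where $\Phi$ and all $\psi_{li}$ are Hölder with exponent $1/(4(m+2)^2)$.

*Lemma 9 (Reduction to Lipschitz functions):* Every $\gamma$-Hölder function on $[0,1]$, $0<\gamma\le\frac12$, has the form $\sum_{i=1}^3\omega\circ\psi_i$, where the $\psi_i$ are Lipschitz and $\omega$ is a $t$-amplifier with $t$ depending only on $\gamma$.

*Proposition 10 (Layers for a Hölder function):* Let $0<\alpha\le\frac12$ and $r\ge2$. Every $\alpha$-Hölder function on a box in $\mathbb R^m$ is computed exactly by a $p$-network of the following shape. At most $C$ layers with at most $Cr$ units each are followed by at most
$$\frac r{r-1}\log_{1/\beta}\frac1\alpha+C$$
layers with $r(m+1)$ strictly increasing units each. The constant $C$ depends only on $m$ and $p$.

Applied to a Peano curve, this lets one bias carry all Taylor coefficients. To match (2), however, the *weights between two layers* have to carry many coefficients each, although the network sees them only through weighted sums. The next lemma achieves this.

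*Lemma 11 (Many coefficients per weight):* Let $v_1,\ldots,v_s,w_0,\ldots,w_{R-1}:[0,1]^{n_0}\to[0,1]$ be Lipschitz and let $g=\lceil\log_2(6R+8)\rceil$. For $a\in\mathbb Z/g\mathbb Z$, $0\le e\le n_0$ and $1\le j\le s$ there are

- $\frac12$-Hölder functions $V_{aej}:[0,1]^{n_0}\to[0,1]$, and
- $\frac1{26R}$-Hölder functions $\Gamma_a:[0,1]^{n_0}\times[0,s]^{2n_0+2}\to\mathbb R$

with the following property. For all $c_{jl}\in[0,1]$ there are weights $\theta_{aej}\in[0,1]$ such that
$$\sum_{j,l}c_{jl}v_j(\mathbf x)w_l(\mathbf x)=\sum_a\Gamma_a\big(\mathbf x,\mathbf z_a(\mathbf x),\mathbf z_{a-1}(\mathbf x)\big),\qquad\mathbf z_a=\Big(\sum_j\theta_{aej}V_{aej}\Big)_{0\le e\le n_0}.$$

## V. Number of necessary hidden units

The first main result concerns a prescribed number of hidden layers.

*Theorem 12 (Main result for $h$ hidden layers):* Let $1<p<\infty$ and $\beta=1-1/p$. There are constants $C$ and $h_0$, depending only on $n_0$ and $p$, such that for all $N\ge1$ and $h\ge h_0$
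$$\boxed{\;2\sqrt{\frac{\beta^hD}{n_0+1}}-n_0-3\;\le\;\nu_p(N,h)\;\le\;Ch^3\Big(1+\sqrt{\beta^hD}\Big).\;}$$

In the second main result the number of layers is free.

*Theorem 13 (Main result):* Let $n_0$ be fixed.

1) For $p=\infty$, $\nu_\infty(N)=\Theta(N^{n_0/2})$.

2) For $1<p<\infty$, put $H=\log D/\log\frac p{p-1}$. Then, with $C$ depending only on $n_0$ and $p$,
$$\boxed{\;H-C\log(2+H)\;\le\;\nu_p(N)\;\le\;4(n_0+2)H+C.\;}$$

3) For $p=1$, $\nu_1(N)$ is bounded.

For each $p<\infty$, the upper bounds here and in Theorem 12 are attained by a single strictly increasing activation function. It satisfies (1) for any prescribed $J$ and $\varepsilon$ and does not depend on $n_0$, $N$ or $h$. The MLP functions equal the prescribed Taylor polynomials on all of $K$.

Part 3) follows quickly from [7] and [8] and is included for comparison.

*Remark 14 (Number of hidden layers):* Let $1<p<\infty$. Every fixed $h\ge h_0$ gives the growth $\Theta(N^{n_0/2})$, as in [1]. For $h=(\tau+o(1))H$ with $0<\tau\le1$, Theorem 12 determines the exponent exactly:
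$$\nu_p(N,h)=N^{(1-\tau)n_0/2+o(1)}.$$
Hence $(1+o(1))H$ hidden layers are necessary and sufficient for size $N^{o(1)}$. The smallest MLPs are deep and narrow, although two hidden layers maximize the number of parameters.

*Remark 15 (Hölder classes):* The lower bounds use only Hölder continuity. Theorem 12 and part 2) of Theorem 13 therefore also hold with $W^{1,p}$ replaced by the larger class of locally $\beta$-Hölder functions.

## VI. Conclusions

On the scale $W^{1,p}$, the square root law for the necessary number of hidden units holds at $p=\infty$ and fails for every finite $p$. An arbitrarily small monotone modification of the logistic function reduces the size to $O(\log N)$, and for $1<p<\infty$ this order is optimal. The exponent of the trade-off between units and layers was also determined.

The factors $h^3$ and $4(n_0+2)$ are not claimed to be optimal. The constants $C$ grow quickly with $n_0$, so the case of fixed order and many inputs remains open.

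## Appendix

### Preliminaries

**(A1)** If $\|g_k\|\le a_k$ and $\operatorname{Lip}g_k\le b_k$, then $g_k$ is $\alpha$-Hölder with constant $2a_k^{1-\alpha}b_k^\alpha$. Hence $\sum g_k$ is $\alpha$-Hölder if $\sum a_k$ and $\sum a_k^{1-\alpha}b_k^\alpha$ converge.

**(A2)** Let $U_k$ be measurable subsets of one bounded interval, let $L_k\ge1$, and suppose $\sum L_k^t|U_k|<\infty$. Put $\rho(z)=\inf(\{1\}\cup\{1/L_k:z\in U_k\})$. Since $\rho^{-t}\le1+\sum L_k^t\mathbf 1_{U_k}$, this defines a $t$-amplifier $F^{-1}$. The function $F$ has Lipschitz constant at most $1$, and at most $1/L_k$ on every interval contained in $U_k$.

**(A3)** Let $\kappa=1/(2m+2)$. For mesh $1/M$ and *colour* $e\in\{0,\ldots,m\}$, consider the intervals
$$M^{-1}[\,j+2\kappa e,\;j+2\kappa e+1-\kappa\,],\qquad j\in\mathbb Z.$$
Their $m$-fold products are the *cubes of colour $e$*. Distinct cubes of one colour are at least $\kappa/M$ apart.

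Let $d_e$ be the distance to the complement of the union of these cubes. A coordinate is closer than $\kappa/(2M)$ to the gaps of at most one colour, so $\sum_ed_e\ge\kappa/(2M)$. Thus $\chi_e=d_e/\sum_{e'}d_{e'}$ is a partition of unity, $\chi_e$ vanishes off the cubes of colour $e$, and $\operatorname{Lip}\chi_e\le CM$.

Map each interval of colour $e$ to its left endpoint, interpolate affinely on the gaps, and truncate to $[0,1]$. Applied to every coordinate, this gives a map $\pi_e:[0,1]^m\to[0,1]^m$. It is constant on each cube of colour $e$, moves points by at most $1/M$, and satisfies $\operatorname{Lip}\pi_e\le C$.

Here and in the proofs of Lemmas 7, 8 and 11, constants $C$ depend only on the number of variables.

### Proof of Lemma 3

Each $g_j$ is the difference of two strictly increasing functions of class $W^{1,p}$, one of them being $\int(|g_j'|+1)$. So assume that $g_j$ is strictly increasing, and rescale it affinely to a bijection of $[0,1]$.

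Choose disjoint intervals $I_j=[a_j,b_j]\subset J$. Put $\sigma=\sigma_0$ outside them and
$$\sigma(t)=\sigma_0(a_j)+\big(\sigma_0(b_j)-\sigma_0(a_j)\big)\,g_j\Big(\frac{t-a_j}{b_j-a_j}\Big),\qquad t\in I_j.$$
Then $\sigma$ is strictly increasing, and $g_j$ is an affine function of one unit. Moreover, $\int_{I_j}|\sigma'|^p\le|I_j|\,\|g_j'\|_{L^p}^p$. If the $I_j$ are short enough, the modifications are summable in $W^{1,p}$ and (1) holds. Finitely many Lipschitz modifications give a Lipschitz function. $\boxed{\text{qed}}$

### Proof of Proposition 4

Write $f_{\mathbf P}$ for the MLP function with parameters $\mathbf P$, and $\mathcal T_M$ for the Taylor polynomial of degree $M$. For $L\in\mathbb N$, call $\mathbf P$ *admissible* if $\|\mathbf P\|\le L$, $f_{\mathbf P}$ is of class $\mathcal C^M$ near $0$, and
$$|f_{\mathbf P}(\mathbf x)-\mathcal T_M\{f_{\mathbf P}\}(\mathbf x)|\le L\|\mathbf x\|^M\quad\text{on }K.$$
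Let $E_L\subseteq\mathbb R^D$ be the set of coefficient vectors of $\mathcal T_N\{f_{\mathbf P}\}$ for admissible $\mathbf P$. The sets $E_L$ cover $\mathbb R^D$, so one of them has positive outer measure. Fix this $L$.

Induction over the layers gives $\|f_{\mathbf P}-f_{\mathbf P'}\|=O(\|\mathbf P-\mathbf P'\|^{\beta^h})$ for parameters in $[-L,L]^P$. Cover this cube by $O(\delta^{-PM/\beta^h})$ cubes of side $\delta^{M/\beta^h}$. For two admissible parameters in the same small cube, the polynomials $\mathcal T_M$ differ by $O(\delta^M)$ on $[-\delta,\delta]^{n_0}$. By rescaling and equivalence of norms, their coefficients of $\mathbf x^I$ differ by $O(\delta^{M-|I|})$.

Hence $E_L$ has outer measure $O(\delta^q)$ for all small $\delta$, where
$$q=\sum_{|I|\le N}(M-|I|)-PM/\beta^h.$$
This forces $q\le0$. The mean of $|I|$ is $n_0N/(n_0+1)$, by symmetry between the $n_0$ exponents and $N-|I|$. The first assertion follows.

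With layer sizes $n_1,\ldots,n_h$ and $n_{h+1}=1$, one has $P=n+\sum_{i=1}^{h+1}n_{i-1}n_i$. The sum is at most the product of the total sizes of the even and the odd layers. Therefore
$$P\le n+\tfrac14(n+n_0+1)^2\le\tfrac14(n+n_0+3)^2.$$
Taking $M=N$ gives (2). $\boxed{\text{qed}}$

### Proof of Lemma 6

For $\tau>0$ let $F_\tau(z)=\int_0^z\rho^\tau$, and let $F_0$ be the identity. These are increasing homeomorphisms of $\mathbb R$, because $\rho>0$ almost everywhere. Let $g=F_{\tau'}\circ F_\tau^{-1}$. For a bounded interval $Z$ and $J=F_\tau(Z)$, Hölder's inequality gives
$$\frac{|g(J)|^p}{|J|^{p-1}}\le\int_Z\rho^{\,p\tau'-(p-1)\tau}.$$

By the criterion of Riesz [14], a function on a compact interval is of class $W^{1,p}$ if the sums $\sum|g(t_{i+1})-g(t_i)|^p/(t_{i+1}-t_i)^{p-1}$ are bounded over all partitions. So $g$ is of class $W^{1,p}$ if $\tau'=\beta\tau$, and also if $\tau'=0$ and $p\tau\le t$.

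Let $L$ be minimal with $p\beta^L\le t$. Passing through the exponents $1,\beta,\ldots,\beta^L,0$ factors $F_1^{-1}$ into $L+1$ such functions. $\boxed{\text{qed}}$

### Proof of Lemma 7

Positive multiples of $t$-amplifiers are $t$-amplifiers up to a rescaling of the argument. So assume that $\|G\|$ and the Hölder constant are at most $1$. Let
$$\lambda=\max\big\{4,\lceil(8m/\alpha)^{1/(r-1)}\rceil\big\}\le16m\,\alpha^{-1/(r-1)},\qquad M_k=M_0^{\lambda^k},$$
with $M_0$ large. The function $G_k(\mathbf x)=\min_{\mathbf y}\{G(\mathbf y)+M_k\|\mathbf x-\mathbf y\|\}$ satisfies $\operatorname{Lip}G_k\le M_k$ and $0\le G-G_k\le M_k^{-\alpha}$. Let $\chi_{k,e}$ and $\pi_{k,e}$ be given by (A3) for mesh $M_k^{-3}$.

*Construction.* Start with functions $y_{a,e}=0$ for $a\in\mathbb Z/r\mathbb Z$ and $0\le e\le m$, and let $Y$ denote their current sum. In step $k=r,r+1,\ldots$, put $a=k\bmod r$ and $E_k=G_k-Y$. For every $e$, form
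$$\tilde y_{a,e}=y_{a,e}+\chi_{k-r,e}E_k$$
and replace $y_{a,e}$ by $\tilde y_{a,e}\circ\pi_{k,e}$.

After step $k$, all functions have Lipschitz constant at most $M_k^2$, and $\|G_k-Y\|\le1/M_k$. This follows by induction. The bounds of the previous step give $\|E_k\|\le2$ and $\operatorname{Lip}E_k\le2M_k$, so $\operatorname{Lip}\tilde y_{a,e}\le CM_k$. With the $\tilde y_{a,e}$ in place, the sum is exactly $G_k$. Composition with $\pi_{k,e}$ changes each of them by at most $CM_k^{-2}$ and multiplies its Lipschitz constant by at most $C$.

Consequently $\|E_k\|\le2M_{k-1}^{-\alpha}$ for $k>r$. The $y_{a,e}$ therefore converge uniformly, and their limits sum to $G$.

*The amplifier.* Before step $k$, the function $y_{a,e}$ is constant on each cube of colour $e$ and mesh $M_{k-r}^{-3}$. Over all $e$ this gives at most $CM_{k-r}^{3m}\le CM_{k-1}^{\alpha/2}$ values. Let $U_k$ be their closed $\|E_k\|$-neighbourhood. For $k>r$,
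$$|U_k|\le CM_{k-1}^{-\alpha/2}=CM_k^{-\alpha/(2\lambda)}.$$
Since $t\le\alpha/(4\lambda)$, (A2) with $L_k=M_k$ yields a $t$-amplifier $\omega=F^{-1}$.

*Regularity.* On each of the cubes just mentioned, $\tilde y_{a,e}$ takes values in an interval contained in $U_k$. So $F\circ\tilde y_{a,e}$ has Lipschitz constant at most $C$ there, and elsewhere it equals $F\circ y_{a,e}$. Thus
$$\operatorname{Lip}(F\circ\tilde y_{a,e})\le\max\{C,\operatorname{Lip}(F\circ y_{a,e})\},$$
and $\operatorname{Lip}(F\circ y_{a,e})\le C^k$ after step $k$. Step $k$ changes $F\circ y_{a,e}$ by at most $C/M_k$. By (A1) the limits $z_{a,e}$ of the functions $F\circ y_{a,e}$ are $\frac12$-Hölder, and $G=\sum\omega\circ z_{a,e}$. $\boxed{\text{qed}}$

### Proof of Lemma 8

Let $G$ be the given function, with $\|G\|$ and Hölder constant at most $1$. Write $\Delta_u\Phi(t)=\Phi(t+u)-\Phi(t)$. For functions $s_{ie},u_{ie},v_{ie}:\mathbb R\to\mathbb R$, where $1\le i\le m$ and $e\in\{0,1\}$, put
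$$\mathcal D\Phi(\mathbf x)=\sum_{\mathbf e\in\{0,1\}^m}\Big(\prod_{i=1}^m\Delta_{u_{ie_i}(x_i)}\Delta_{v_{ie_i}(x_i)}\Big)\Phi\Big(\sum_{i=1}^ms_{ie_i}(x_i)\Big).$$
Expanding the differences gives $8^m$ terms of the required form. It remains to choose the inner functions and to solve $\mathcal D\Phi=G$. Let $M_1$ be a large integer and $M_{k+1}=M_k^{2m+4}$.

*Inner functions.* Let $\lambda(t)=1$ for $|t|\le\frac13$, let $\lambda(t)=\cos\big(\frac{3\pi}2(|t|-\frac13)\big)$ for $\frac13\le|t|\le\frac23$, and let $\lambda(t)=0$ otherwise. Then $\sum_{j\in\mathbb Z}\lambda(t-j)^2=1$.

Start with $s_{ie}=u_{ie}=v_{ie}=0$. In stage $k$, put $M=M_k$ and $\eta=M^{-1}(M+1)^{-m}$. For a function $w$ of the previous stage write $[w]_j=\lfloor Mw(j/M)\rfloor/M$. On the intervals $|Mt-j|\le\frac23$ with $j\equiv e\pmod2$, define the new functions by
$$\begin{aligned}
s_{ie}(t)&=[s_{ie}]_j+\eta(M+1)^{i-1}\big(j\bmod(M+1)\big),\\
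u_{ie}(t)&=[u_{ie}]_j+\tfrac{\eta}{4m}\lambda(Mt-j),\\
v_{ie}(t)&=[v_{ie}]_j+\tfrac{\eta}{4m}\lambda(Mt-j).
\end{aligned}$$
Extend them continuously over each gap as follows. On its first half, $s_{ie}$ and $u_{ie}$ are affine and $v_{ie}$ is constant. On its second half, $v_{ie}$ is affine and the other two are constant. At every point of a gap, therefore, $u_{ie}$ or $v_{ie}$ lies in $M^{-1}\mathbb Z$.

The values on the $j$-th interval differ from the old value at $j/M$ by less than $1/M$, and half a gap has length $1/(3M)$. Hence the largest Lipschitz constant satisfies $\ell_k\le6\ell_{k-1}+6$, and stage $k$ changes each function by at most $C6^k/M_k$. By (A1) the limits are $\frac12$-Hölder. They differ from stage $k$ by at most $C6^k/M_{k+1}$, and they vary by at most $C6^k/M_k$ over distance $1/M_k$. Let $\mathcal D$ refer to the limits and $\mathcal D_k$ to stage $k$.

*One correction.* Let $B(y)=\frac{(4m)^{2m}}{(2m)!}\min\{y,1-y\}^{2m}$. For a continuous $E$ on $[0,1]^m$, define a $1/M$-periodic function $T_kE$ by
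$$T_kE\Big(\eta\sum_ij_i(M+1)^{i-1}+\eta y\Big)=E(\mathbf j/M)B(y),\qquad\mathbf j\in\{0,\ldots,M\}^m,\ y\in[0,1].$$
Then $\|T_kE\|\le C\|E\|$ and $\operatorname{Lip}T_kE\le C\|E\|M^{m+1}$.

The term of $\mathcal D_kT_kE$ with index $\mathbf e$ vanishes by periodicity if some $x_i$ lies in a gap for $e_i$. Otherwise all arguments correspond to one $\mathbf j$ and to $y\in[0,\frac12]$. Since $\Delta_{a_1}\cdots\Delta_{a_{2m}}y^{2m}=(2m)!\,a_1\cdots a_{2m}$, it follows that
$$\mathcal D_kT_kE(\mathbf x)=\sum_{\mathbf j}E(\mathbf j/M)\prod_i\lambda(Mx_i-j_i)^2.\tag{3}$$
This is an average of values of $E$ within distance $1/M$ of $\mathbf x$.

*Iteration.* Put $E_0=G$, $\Phi_k=T_kE_{k-1}$ and $E_k=E_{k-1}-\mathcal D\Phi_k$. Suppose that all earlier residuals are bounded by $3$. By (3) and $E_{k-1}=G-\mathcal D(\Phi_1+\cdots+\Phi_{k-1})$,
$$\|E_k\|\le M_k^{-1/2}+C6^k\frac{M_{k-1}^{m+1}}{M_k}+C6^k\frac{M_k^{m+1}}{M_{k+1}}\le3M_k^{-1/2}.$$
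The middle term is absent for $k=1$, and the third term bounds $\|(\mathcal D-\mathcal D_k)\Phi_k\|$. So $\Phi=\sum\Phi_k$ solves $\mathcal D\Phi=G$.

For $k\ge2$ one has $\|E_{k-1}\|\le3M_k^{-1/(4m+8)}$. Hence (A1) applies to $\Phi$ with every exponent below $1/((4m+8)(m+1))$. $\boxed{\text{qed}}$

### Proof of Lemma 9

Let $\phi$ be the function and $A$ its Hölder constant. Put $Q=\lceil2/\gamma\rceil$ and $M_k=16^{Q^k}$. The intervals $[j/M_k,(j+1)/M_k]$ are said to have *level $k$*. Let $\phi_k$ be the corresponding piecewise affine interpolant of $\phi$.

*Construction.* Three continuous functions $y^k_1,y^k_2,y^k_3$ with sum $\phi_k$ are constructed, each affine on the intervals of level $k$. On every such interval one of them is called *slow*, one *fast* and one *resting*, and the resting one is constant. Start with $(\phi_0,0,0)$, labelled in this order.

Split an interval $J$ of level $k$ into a left part $J'$ and a right part $J''$ with $|J''|=2^{-k-1}|J|$. Both are unions of intervals of level $k+1$. Keeping all values at the endpoints of $J$, change the functions as follows.

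- The slow function becomes affine on $J'$, where it stays slow, and constant on $J''$, where it rests.
- The fast function becomes constant on $J'$, where it rests, and affine on $J''$, where it is slow.
- The resting function becomes $\phi_{k+1}$ minus the other two, and is fast on all of $J$.

Each $y_i^k$ varies by at most $2AM_k^{-\gamma}$ on an interval of level $k$. Indeed, by induction the new slow function varies on an interval of level $k+1$ by at most
$$2^{k+2}AM_k^{1-\gamma}/M_{k+1}\le AM_{k+1}^{-\gamma},$$
and the same bound $AM_{k+1}^{-\gamma}$ holds for $\phi_{k+1}$. It follows that $\|y_i^{k+1}-y_i^k\|\le5AM_k^{-\gamma}$. So the $y_i^k$ have uniform limits $y_i$ with sum $\phi$.

*The amplifier.* For $k\ge1$, the resting functions of level $k$ take at most $2M_{k-1}\le2M_k^{\gamma/2}$ values. Let $U_k$ be the closed $5AM_k^{-\gamma}$-neighbourhood of the resting values of level $k$. Then $|U_k|\le20AM_k^{-\gamma/2}$. By (A2) with $L_k=M_{k+1}$, there is a $t$-amplifier $\omega=F^{-1}$ with $t=\gamma/(4Q)$.

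*Regularity.* On an interval of level $k\ge1$, the fast function has slope at most $2AM_k^{1-\gamma}$ and values in $U_{k-1}$. Its composition with $F$ thus has Lipschitz constant at most $2AM_k^{-\gamma}$. This also holds for $k=0$.

Let $\ell_k$ be the corresponding constant for the slow functions. Each new slow function is an affine reparametrization of an old slow or fast function, so
$$\ell_{k+1}\le\max\Big\{\frac{\ell_k}{1-2^{-k-1}},\;2^{k+2}AM_k^{-\gamma}\Big\}.$$
Since $\prod_k(1-2^{-k-1})>0$, the sequence $\ell_k$ is bounded. Therefore each $\psi_i=F\circ y_i$ is Lipschitz. $\boxed{\text{qed}}$

### Proof of Proposition 10

Rescale the box to $[0,1]^m$ and apply Lemma 7. Represent each $z_i$ by Lemma 8. By Lemmas 9 and 6, every function of one variable which occurs there is computed, on the relevant compact interval, by a $p$-network whose size is bounded in terms of $m$ and $p$. Equalize the depths with identity units. This gives the first part of the network.

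The second part applies $\omega$ to each $z_i$ in parallel. By Lemma 6 it needs at most $\log_{1/\beta}\big(64mp\,\alpha^{-r/(r-1)}\big)+2$ layers. $\boxed{\text{qed}}$

### Proof of Lemma 11

Let $M_k=M_0^{2^k}$, where the integer $M_0$ is large in terms of $n_0$, $s$ and $R$. Use (A3) with mesh $1/M_k$. In each cube $Q$ which meets $[0,1]^{n_0}$, choose a point $\mathbf x_Q$ of the intersection. Constants in $O(\cdot)$ are independent of $k$ and of the $c_{jl}$.

*The functions $V_{aej}$.* Start with the constant $\frac12$ and run through all $k\ge0$ with $k\equiv a\pmod g$. Write $M=M_k$. On every cube $Q$ of colour $e$, replace the current function by a constant $M^{-4}\hat V_j(Q)$, where $\hat V_j(Q)$ is an integer with
$$\hat V_j(Q)\equiv\lfloor Mv_j(\mathbf x_Q)\rfloor\pmod{M^3}.$$
The admissible constants are spaced $1/M$ apart. If the current Lipschitz constant is $\ell$, the change on the cubes can thus be kept below $(\ell+1)/M$. It then has Lipschitz constant at most $C(\ell+1)$ on their union. Extend the change to $[0,1]^{n_0}$ with the same two bounds, by Lipschitz extension [15] and truncation.

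The change for $k$ has size at most $C^{k+1}/M_k$ and Lipschitz constant at most $C^{k+1}$. So all values stay in $[0,1]$, and the limit $V_{aej}$ is $\frac12$-Hölder by (A1).

*The weights.* Start with $\theta_{aej}=0$. For the same $k$, increase it by less than $1/M$ to a value $M^{-6R-1}\hat\theta_j$, where $\hat\theta_j$ is an integer with
$$\hat\theta_j\equiv\sum_{l=0}^{R-1}\lfloor Mc_{jl}\rfloor M^{6l}\pmod{M^{6R}}.$$
The limit lies in $[0,1]$. Since $M_{k+g}\ge M^{6R+8}$, the limits $V_{aej}$ and $\theta_{aej}$ differ from their values at stage $k$ by at most $M^{-6R-7}$.

*Decoding.* Let $k\equiv a$, and let $\mathbf x$ lie in a cube $Q$ of colour $e$ and mesh $1/M$. Then $M^{6R+5}\sum_j\theta_{aej}V_{aej}(\mathbf x)$ is within $2s/M^2\le\frac14$ of the integer
$$\sum_j\hat\theta_j\hat V_j(Q)\equiv\sum_lM^{6l}\sum_j\lfloor Mc_{jl}\rfloor\hat V_j(Q)\pmod{M^{6R}}.$$
Each inner sum lies between $0$ and $sM^5<M^6$, so there are no carries between the blocks. The digit in position $2l$ of this integer in base $M^3$ is therefore
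$$\sum_j\lfloor Mc_{jl}\rfloor\lfloor Mv_j(\mathbf x_Q)\rfloor,\tag{4}$$
because (4) is smaller than $M^3$.

Let $\delta_{kl}(z)$ be that digit of the nearest integer whenever $M^{6R+5}z$ is within $\frac14$ of an integer, and interpolate affinely elsewhere. Put
$$S_k(\mathbf x,\mathbf z)=M^{-2}\sum_e\chi_{k,e}(\mathbf x)\sum_l\delta_{kl}(z_e)w_l(\mathbf x),\qquad S_{-1}=0.$$
This function does not depend on the $c_{jl}$, and $\operatorname{Lip}S_k=O(M_k^{6R+6})=O(M_k^{12R})$. By (4), for $k\equiv a$ and all $\mathbf x$,
$$S_k(\mathbf x,\mathbf z_a(\mathbf x))=\sum_{j,l}c_{jl}v_j(\mathbf x)w_l(\mathbf x)+O(1/M_k).\tag{5}$$

Let $[\,\cdot\,]_k$ denote truncation to $[-AM_k^{-1/2},AM_k^{-1/2}]$, and define
$$\Gamma_a(\mathbf x,\mathbf z,\mathbf z')=\sum_{k\equiv a}\big[S_k(\mathbf x,\mathbf z)-S_{k-1}(\mathbf x,\mathbf z')\big]_k.$$
By (5), $A$ can be chosen independently of the $c_{jl}$ so that no truncation occurs at $(\mathbf x,\mathbf z_a(\mathbf x),\mathbf z_{a-1}(\mathbf x))$. The sum over $a$ then telescopes to the asserted value. Finally, $\alpha=1/(26R)$ satisfies $12R\alpha<(1-\alpha)/2$, so $\Gamma_a$ is $\alpha$-Hölder by (A1). $\boxed{\text{qed}}$

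### Proof of Theorem 12

The lower bound is (2). For the upper bound, transform $K$ affinely to $[0,1]^{n_0}$. Let $N_0,s_0$ be positive integers with $s_0^2N_0>N$, and put $s=s_0^{n_0}$ and $R=N_0^{n_0}$.

Every monomial of degree at most $N$ is a product $\mathbf x^I\,\mathbf x^{s_0J}\,\mathbf x^{s_0^2L}$, where the entries of $I$ and $J$ are below $s_0$ and those of $L$ are below $N_0$. Hence every polynomial of degree at most $N$ is a multiple of
$$\sum_{i=1}^{2s}u_i\sum_{j,l}c_{ijl}v_jw_l,\qquad c_{ijl}\in[0,1],$$
where $u_i$, $v_j$ and $w_l$ run through $\pm\mathbf x^I$, $\mathbf x^{s_0J}$ and $\mathbf x^{s_0^2L}$.

Apply Lemma 11 for each $i$. The functions $V_{aej}$ and $\Gamma_a$ are the same for all $i$, and only the weights differ. The $p$-network has two parts.

1) It computes all $V_{aej}$ by Proposition 10 with $r=2$, and passes on $\mathbf x$ through identity units. This takes at most $C$ layers and $Cgs$ units. The vectors $\mathbf z_{ia}$ are linear in the $V_{aej}$ and need no further units.

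2) It computes the $2sg$ functions $u_i(\mathbf x)\Gamma_a(\mathbf x,\mathbf z_{ia},\mathbf z_{i,a-1})$ and adds them. Proposition 10 applies with $m=3n_0+2$, $\alpha=1/(26R)$ and $r=g$. Since $\log(26R)/(g-1)$ is bounded, each function takes at most $\log_{1/\beta}R+C$ layers and $Cg^2$ units.

Altogether there are at most $Csg^3$ units in at most $\log_{1/\beta}R+h_0$ layers, with $C$ and $h_0$ depending only on $n_0$ and $p$. The target affects only the bounded weights $\theta$ and a common factor of the output weights. So the input of each unit stays in a fixed compact interval, and Lemma 3 converts the network into an MLP.

Given $h\ge h_0$, choose
$$N_0=\lfloor\beta^{-(h-h_0)/n_0}\rfloor,\qquad s_0=\big\lceil\sqrt{(N+1)/N_0}\,\big\rceil.$$
Then there are at most $h$ layers and $g\le Ch$. Since $(N+1)^{n_0}\le n_0!\,D$, also $s\le C(1+\sqrt{\beta^hD})$. $\boxed{\text{qed}}$

### Proof of Theorem 13

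1) The lower bound is (2) with $\beta=1$. For the upper bound, shift $K$ to $[1,3]^{n_0}$ and use the decomposition of the preceding proof with $N_0=1$ and $s_0=\lceil\sqrt{N+1}\rceil$. A layer of logarithms and a layer of exponentials compute the monomials. A layer of squares forms the products, by $4ab=(a+b)^2-(a-b)^2$. This takes $O(N^{n_0/2})$ units, and Lemma 3 applies.

2) Since $h\le n$, inequality (2) gives
$$\beta^{\,n-H}=\beta^nD\le\tfrac14(n_0+1)(n+n_0+3)^2.$$
If $n\le H$, taking logarithms yields $H-n\le C\log(2+H)$.

For the upper bound, there is a $1/D$-Hölder map $\theta\mapsto(c_I(\theta))_{|I|\le N}$ from $[0,1]$ onto $[-1,1]^D$, see [13]. The function
$$G(\theta,\mathbf x)=\sum_{|I|\le N}c_I(\theta)\,\mathbf x^I$$
is $1/D$-Hölder, and every polynomial of degree at most $N$ is a multiple of some $G(\theta,\cdot)$. Apply Proposition 10 with $m=n_0+1$ and $r=2$, and absorb $\theta$ into the biases of the first layer. Apart from at most $C$ units, the network has at most $2H+C$ layers of $2(n_0+2)$ strictly increasing units. Lemma 3 gives an MLP with at most $4(n_0+2)H+C$ hidden units.

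3) By [7], every continuous function on an $m$-dimensional cube is a sum of $2m+1$ terms $\Phi_q(\sum_i\psi_{qi}(x_i))$ with continuous $\Phi_q$ and $\psi_{qi}$. By [8], every continuous function on a compact interval is a sum of three compositions of two absolutely continuous functions. Hence $G$ is computed by a $1$-network whose size depends only on $n_0$, and Lemma 3 applies.

For fixed $p<\infty$, the constructions for all $n_0$, $N$ and $h$ together use countably many functions on compact intervals. One application of Lemma 3 to all of them proves the last assertion. $\boxed{\text{qed}}$
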